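# Sharp limits on the gain of semiparametric multiple kernel estimators with a misspecified start for count regression functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a discrete multiple kernel regression estimator, with an additive, a multiplicative or no parametric start, can improve on the cell means in average squared error. The $d$ count regressors have infinite support, the errors are iid, and the start is misspecified in every coordinate. A multiplicative start also satisfies a mild regularity condition. The kernel is of triangular type with arms $a_1,\dots,a_d$, and one bandwidth matrix is chosen with knowledge of the true regression function. For independent Poisson or negative binomial regressors, the gain factor tends to one. For an arbitrary design it is asymptotically at most $V=1+2\sum_j a_j$, and some designs attain $V$ along a subsequence of sample sizes. The supremum of the gains that persist at all large sample sizes is a smaller constant $\Gamma$, which we identify by a variational formula. For unit arms, $\Gamma\approx1.160$ when $d=1$, and $\Gamma$ has exact order $d^{\theta}$, where $\theta\approx0.2938$ solves $(1+\theta)^{1+\theta}=2\theta^\theta$. The same two constants are the sharp limits on the advantage of the additive correction over the multiplicative one, and conversely.

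**Keywords:** Discrete associated kernel; Parametric start; Oracle bandwidth; Lower bound; Infinite urn scheme

## 1 Introduction

A kernel estimator can be guided by a parametric model, so that only a correction to the model is smoothed. This idea was developed for densities by Hjort and Glad (1995), and for regression by Glad (1998) and Fan et al. (2009). Senga Kiessé and Rivoire (2011) and Abdous et al. (2012) adapted it to a count regressor. Djerroud et al. (2020) treated several count regressors, with additive and multiplicative corrections. From bias expansions and simulated average squared errors, they concluded that a start close to the true model is beneficial. They left the comparison of the two corrections for future work.

With discrete regressors, any such estimator competes with the cell means. When the support is finite and all regressors are relevant, the cross-validated kernel estimator is equivalent to the cell means at first order (Ouyang et al., 2009). First-order gains are known when the differences between cells shrink with the sample size; see Hall and Titterington (1987) for sparse tables and Heiler and Mareckova (2021) for categorical regressors. These results do not cover a fixed count distribution with infinite support. There, new cells keep appearing, and every occupied cell contributes equally to the expected average squared error. The error is therefore governed by the tail, where smoothing could be expected to help most.

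Let $X_1,\dots,X_n$ be iid with a probability mass function (pmf) $f$, called the design, whose support $\mathbb T\subseteq\mathbb N^d$ is infinite. We observe

$$Y_i=m(X_i)+\epsilon_i, \tag{1}$$

where the $\epsilon_i$ are iid and independent of the regressors, with mean zero and variance $\sigma^2\in(0,\infty)$. The *gain* of an estimator is the average squared error of the cell means divided by that of the estimator at its best bandwidth matrix.

This work has two parts. The first gives upper bounds on the gain, and hence lower bounds on the error under every rule for choosing the bandwidth matrix, when the start is misspecified in each coordinate. The second constructs designs showing that the bounds are sharp. These designs also separate the additive and multiplicative estimators as far as is possible. To our knowledge, neither the bounds nor the examples were previously available, even without a parametric start.

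Section 2 describes the kernels. Section 3 states the bounds and Section 4 gives the extremal designs. Section 5 concludes. The proofs are in the Appendix.

## 2 Discrete multiple associated kernel

We write $|x|$ for the maximum norm and $e_j$ for the $j$th unit vector. The letters $c,C$ denote positive constants that may change from line to line.

For $\mathbf H=\mathbf{Diag}(h_1,\dots,h_d)$, the associated kernel with target $x$ is proportional to $y\mapsto W(y-x)$, where

$$W(z)=\prod_{j=1}^d w_j(z_j)$$

and $w_j$ depends on $h_j$. The normalizing constant cancels in regression. Put $t_j=w_j(1)$ and $t(\mathbf H)=\max_jt_j$. We assume the following, for fixed integers $1\le a_j\le R$.

**(K1)** $w_j(0)=1$ and $0\le w_j(k)=w_j(-k)\le1$. The weight $t_j$ is positive, is continuous in $h_j$, and tends to $0$ as $h_j\to0$.

**(K2)** $ct_j\le w_j(k)\le t_j$ for $1\le k\le a_j$; $w_j(k)\le Ct_j^2$ for $a_j<k\le R$; and $w_j(k)=0$ for $k>R$.

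Two cells are *neighbours*, written $x\sim y$, if $y=x\pm ke_j$ for some $j$ and some $1\le k\le a_j$. A cell of $\mathbb Z^d$ and its neighbours form a set of size

$$V=1+2\sum_{j=1}^d a_j .$$

For $x\ne y$ we have $W(x-y)\le Ct(\mathbf H)$. If in addition $x\not\sim y$, then $W(x-y)\le Ct(\mathbf H)^2$.

**Example 1.** The symmetric triangular kernel of Kokonendji et al. (2007) has $w_j(k)=1-\{|k|/(a_j+1)\}^{h_j}$ for $|k|\le a_j$, and $w_j(k)=0$ otherwise. The lower bound in (K2) follows from the concavity of $v\mapsto1-e^{-h_jv}$. Djerroud et al. (2020) use this kernel with $a_j=1$. Its window then contains $3^d$ cells, whereas $V=2d+1$.

**Example 2.** The ordered kernel of Racine and Li (2004) has $w_j(k)=h_j^{|k|}$, with $0<h_j\le1$. Truncated at any $R$, it satisfies the assumptions with $a_j=1$. Proposition 1 covers the untruncated kernel.

## 3 Discrete semiparametric multiple kernel regression

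### 3.1 Estimators and their gain

Let $N_x$ be the number of observations in cell $x$, and let $\bar Y_x$ be their mean response. Put

$$\mathbb T_n=\{x:N_x>0\},\qquad K_n=\#\mathbb T_n,\qquad \kappa_n=\mathbb E K_n .$$

For $x,y\in\mathbb T_n$, define $D_x=\sum_yW(x-y)N_y$ and $P_{xy}=W(x-y)N_y/D_x$. Given a fixed start $r$, consider

$$\widehat m_{\mathbf H}(x)=r(x)+q(x)\sum_{y\in\mathbb T_n}P_{xy}\,\frac{\bar Y_y-r(y)}{q(y)} . \tag{2}$$

The choice $q=1$ gives the additive estimator, and $q=r$ gives the multiplicative estimator. The choice $q=1$, $r=0$ gives the Nadaraya–Watson (N-W) estimator. The function being smoothed is the correction $g=(m-r)/q$.

We use two assumptions. The first is automatic when $q=1$.

**(S)** $q>0$ on $\mathbb T$, $\mathbb E\,q(X_1)^{-2}<\infty$, and $q(x)\le Cq(y)$ for $x,y\in\mathbb T$ with $|x-y|\le R$.

**(M)** There are fixed cells $x^{(j)}$, with $x^{(j)},x^{(j)}+e_j\in\mathbb T$, such that
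$$\Delta=\min_{1\le j\le d}\big|g(x^{(j)}+e_j)-g(x^{(j)})\big|>0 .$$

When $\mathbb T=\mathbb N^d$, (M) says only that $g$ depends on every coordinate. The start may be arbitrarily close to $m$, and it may equal $m$ outside a finite set.

The average squared error (ASE) and the gain are

$$\mathrm{ASE}(\mathbf H)=\frac1n\sum_{i=1}^n\{\widehat m_{\mathbf H}(X_i)-m(X_i)\}^2,\qquad G_n=\frac{\mathrm{ASE}_0}{\inf_{\mathbf H}\mathrm{ASE}(\mathbf H)},$$

where $\mathrm{ASE}_0$ is the ASE of the cell means. Letting $\mathbf H\to\mathbf 0$ shows that $G_n\ge1$. The infimum is taken separately for each sample. An upper bound on $G_n$ therefore applies to cross-validation and to every other choice of $\mathbf H$.

### 3.2 Usual count designs

**Theorem 1.** *Assume (K1), (K2), (S) and (M), and allow $m$, and hence $\Delta$, to depend on $n$. Suppose that, for some $0\le\eta<1/2$,*

$$f(y)\le Cf(x)^{1-\eta}\quad\text{for all }x,y\in\mathbb T\text{ with }|x-y|\le R, \tag{3}$$

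*and that $n^{\eta}(\kappa_n/n)^{1/2}=o(\Delta)$. Then $G_n\to1$ in probability.*

*Proof.* See the Appendix.

Independent geometric, negative binomial or zeta regressors satisfy (3) with $\eta=0$. Since $\kappa_n=o(n)$, the theorem covers every fixed $\Delta>0$. Independent Poisson regressors satisfy (3) for every $\eta>0$, and have $\kappa_n=O(\log^dn)$. For them there is no first-order gain even when $\Delta=n^{-1/2+\nu}$ with $\nu>0$.

**Remark 1.** Assumption (M) cannot be dropped. Take $d=1$, a Poisson design, $r=m$, $q=1$ and a fixed bandwidth. Then

$$n\,\mathbb E\,\mathrm{ASE}\le\sigma^2\,\mathbb E\sum_{x\in\mathbb T_n}P_{xx}\le\frac{\sigma^2}{t_1}\sum_x\frac{f(x)}{f(x)+f(x-1)}\Pr(N_x+N_{x-1}>0)=o(\kappa_n),$$

because $f(x)/f(x-1)\to0$. Since $n\,\mathrm{ASE}_0/\kappa_n\to\sigma^2$ (Lemma 1 below), $G_n\to\infty$ in probability.

### 3.3 Arbitrary designs

For a positive function $u$ on a set $A\subseteq\mathbb Z^d$, define

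$$u^*(x)=\max\Big[u(x),\ \max_{y\in A,\ y\sim x}2\{u(x)-u(y)\}\Big]. \tag{4}$$

Thus $u\le u^*\le2u$. Put

$$Q(u,\gamma)=\frac{\sum_{x\in A}u(x)^{-\gamma}}{\sum_{x\in A}u^*(x)^{-\gamma}},\qquad \Gamma=\sup Q(u,\gamma), \tag{5}$$

where the supremum is over all finite nonempty $A$, all positive $u$ on $A$ and all $\gamma>0$. The constant $\Gamma$ depends only on $a_1,\dots,a_d$.

The meaning of (4) is as follows. A cell of probability $e^{-u(x)}$ enters the sample when $\log n\approx u(x)$. For light-tailed designs, misspecification keeps the kernel weights below roughly $n^{-1/2}$. A more probable neighbour can then replace the noisy mean of the cell only until $\log n\approx u^*(x)$.

**Theorem 2.** *Let $f$ be any pmf with infinite support, and let $m$ and $r$ be fixed. Assume (K1), (K2), (S) and (M).*

*(i) $G_n\le V+o_p(1)$.*

*(ii) There is a sequence $n_k\to\infty$, depending only on $f$ and $a_1,\dots,a_d$, along which $G_{n_k}\le\Gamma+o_p(1)$. In particular, if $\Pr(G_n\ge G)\to1$ for a constant $G$, then $G\le\Gamma$.*

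*Proof.* See the Appendix.

To evaluate $\Gamma$, let $\theta\approx0.2938$ be the positive root of $(1+\theta)^{1+\theta}=2\theta^\theta$, and put

$$p^*=\max_{z>1}\frac{2(1-z^{-\theta})}{1+z}\approx0.138 .$$

**Theorem 3.** *(i) There is an absolute constant $c>0$ such that $c\,d^{\theta}\le\Gamma\le V^{\theta}$.*

*(ii) We have $1-1/\Gamma\le(V-1)p^*/2$. Equality holds for $d=a_1=1$, where $\Gamma=1/(1-p^*)\approx1.160$.*

*Proof.* See the Appendix.

With one regressor and a unit arm, no reduction of the ASE by more than the fraction $p^*\approx13.8\%$ can therefore persist. For $d=2$ with unit arms, part (ii) gives $\Gamma<1.39$.

The next result extends the conclusions on $G_n$ to an estimated start and to the untruncated kernel.

**Proposition 1.** *Under the assumptions of Theorem 2, each of the following changes alters $G_n$ by $o_p(1)$.*

*(i) The start $r$ is replaced by an estimate $\widehat r$ with $\sum_i\{\widehat r(X_i)-r(X_i)\}^2=o_p(\kappa_n)$. In the multiplicative case, we also require that $m/r$ is bounded and that $\max_i|\widehat r(X_i)/r(X_i)-1|=o_p(1)$.*

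*(ii) The kernel of Example 2 truncated at $R=2$ is replaced by the untruncated kernel, provided that $m$ and $r$ are bounded and $\inf q>0$.*

*Proof.* See the Appendix.

For a regular parametric fit, the sum in (i) is $O_p(1)$, while $\kappa_n\to\infty$.

**Remark 2.** Theorems 2 and 3 of Djerroud et al. (2020) are stated with the normalization $(n\prod_jh_j^{-2})^{1/2}$, which would give an unbounded gain at each cell. This normalization cannot hold. Fix $x\in\mathbb T$ and let $\mathbf H\to\mathbf 0$ deterministically. In decomposition (6) below, $\alpha_x\to1$ and $\zeta_x\to0$ in probability, and $b_x$ depends only on the regressors. Given the regressors, $\xi_x$ is asymptotically $\mathcal N(0,\sigma^2)$. Hence $\sqrt n\{\widehat m_{\mathbf H}(x)-m(x)\}$ does not tend to zero in probability.

## 4 Extremal designs

Fix a finite set $A\subset\mathbb Z^d$, a positive function $u$ on $A$, and scales $\ell_i\to\infty$. Let $A_0=\{0,e_1,\dots,e_d\}$. Place translates $A_1,A_2,\dots$ of $A$ in $\mathbb N^d$, so that $A_0,A_1,\dots$ are at mutual distances greater than $R$. Transport $u$ to each translate. On $\mathbb T=\bigcup_{i\ge0}A_i$, define

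$$f=e^{-c_0},\ \ r=1\quad\text{on }A_0,\qquad\qquad f=e^{-c_0-\ell_iu},\ \ r=u\quad\text{on }A_i,\ i\ge1,$$

where $c_0$ normalizes $f$. Let $\chi$ equal $2$ at $e_1,\dots,e_d$ and $1$ elsewhere. We set $m=r+\chi$ to favour the additive estimator, or $m=r+r\chi$ to favour the multiplicative estimator.

In both cases, $m$ and $r$ are positive and take finitely many values. All three estimators satisfy (S) and (M).

**Theorem 4.** *Assume (K1) and (K2), and favour either correction.*

*(i) Let $A$ consist of $0$ and its neighbours, with $u(0)=1$ and $u=4$ elsewhere. Let $\ell_1=1$, and $\ell_i=k!$ for $(k-1)!<i\le k!$. Along $n_k=\lceil\exp(5\cdot k!)\rceil$, the gain of the favoured estimator tends to $V$ in probability.*

*(ii) Let $A$, $u$ and $\gamma>0$ be arbitrary, and let $\ell_i=i^{1/\gamma}$. As $n\to\infty$, the gain of the favoured estimator tends to $Q(u,\gamma)$ in probability.*

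*In both cases the limit is reached by the deterministic choice $t_1=\dots=t_d=n^{-1/2}$. Along the same sample sizes, the gains of the other semiparametric estimator and of the N-W estimator tend to $1$ in probability.*

*Proof.* See the Appendix.

The ratio $Q(u,\gamma)$ is continuous in $\gamma$ and tends to $1$ as $\gamma\to0$. Hence every number in $(1,\Gamma)$ is a limiting gain, and both parts of Theorem 2 are sharp.

The threshold $1/2$ for $\eta$ in Theorem 1 cannot be raised either. Let $A$ consist of two neighbours with values $1$ and $v>2$. The resulting design satisfies (3) with $\eta=1-1/v$, and $Q(u,\gamma)>1$.

Finally, consider the ratio of the best errors of the two corrections,

$$\mathcal R_n=\frac{\inf_{\mathbf H}\mathrm{ASE}^{mult}(\mathbf H)}{\inf_{\mathbf H}\mathrm{ASE}^{add}(\mathbf H)}=\frac{G_n^{add}}{G_n^{mult}} .$$

Both gains are at least one, so Theorems 1, 2 and 4 give the following comparison.

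**Corollary 1.** *Suppose that both corrections satisfy the assumptions of Theorem 2. Then $1/V-o_p(1)\le\mathcal R_n\le V+o_p(1)$, and any constant limit in probability of $\mathcal R_n$ lies in $[1/\Gamma,\Gamma]$. None of these four endpoints can be improved. If both corrections satisfy the assumptions of Theorem 1, then $\mathcal R_n\to1$ in probability.*

## 5 Concluding remarks

One wrong increment of the start in each coordinate forces the whole bandwidth matrix to be small. For the usual count designs, this removes any first-order benefit of the kernel, of the start and of the form of the correction. A benefit requires very large ratios between the probabilities of neighbouring cells. It is then limited by $V$ at favourable sample sizes, and by $\Gamma$ if it is to persist.

These results are asymptotic, and they do not exclude useful gains in small samples. They concern iid errors and a single bandwidth matrix. Bandwidths that vary with the target are not subject to the argument, which makes them a natural direction for improvement. We have not found a closed form for $\Gamma$ when $V>3$.

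## Appendix

Norms $\|\cdot\|$ are Euclidean norms over $\mathbb T_n$. A random object is called *design-measurable* if it depends only on $X_1,\dots,X_n$.

Put $\Lambda(v)=\sum_x\min\{1,vf(x)\}$. Then $(1-e^{-1})\Lambda(n)\le\kappa_n\le\Lambda(n)$. We have $\kappa_n\to\infty$ because the support is infinite, and $\kappa_n/n\to0$ by dominated convergence. The occupancy indicators are negatively correlated, so $\mathrm{Var}(K_n)\le\kappa_n$ and $K_n/\kappa_n\to1$ in probability. These facts are classical; see Karlin (1967).

Let $\xi_x=\sqrt{N_x}\{\bar Y_x-m(x)\}$. By (2),

$$\sqrt{N_x}\{\widehat m_{\mathbf H}(x)-m(x)\}=\alpha_x\xi_x+b_x+\zeta_x, \tag{6}$$

where $\alpha_x=N_x/D_x$ and

$$b_x=\sqrt{N_x}\,q(x)\sum_yP_{xy}\{g(y)-g(x)\},\qquad \zeta_x=\sum_{y\ne x}\frac{q(x)}{q(y)}\,\frac{W(x-y)\sqrt{N_xN_y}}{D_x}\,\xi_y .$$

Thus $n\,\mathrm{ASE}(\mathbf H)=\|\alpha\xi+b+\zeta\|^2$ and $n\,\mathrm{ASE}_0=\|\xi\|^2$.

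### Two preliminary lemmas

In both lemmas, $m$ may depend on $n$.

**Lemma 1.** *Let $E_n\subseteq\mathbb T_n$ be design-measurable. Then:*

*(i) $\sum_{x\in E_n}\xi_x^2=\sigma^2\#E_n+o_p(\kappa_n)$;*

*(ii) $\|\zeta\|^2\le Ct(\mathbf H)\|\xi\|^2$ for every $\mathbf H$;*

*(iii) $\inf_{\mathbf H}\sum_{x\in E_n}(\xi_x+b_x)^2\ge\sigma^2\#E_n-o_p(\kappa_n)$.*

*Proof.* We condition on the regressors. The $\xi_x$ are then independent, with mean zero and variance $\sigma^2$. The variables $N^{-1}(\epsilon_1+\dots+\epsilon_N)^2$, $N\ge1$, have mean $\sigma^2$ and converge in law to a variable with the same mean. They are therefore uniformly integrable. Truncation and Chebyshev's inequality give (i).

For $y\neq x$, we have $D_x\ge N_x+W(x-y)N_y\ge2\{W(x-y)N_xN_y\}^{1/2}$. By (S), the coefficient of $\xi_y$ in $\zeta_x$ is at most $CW(x-y)^{1/2}$. Hence

$$\|\zeta\|\le C\sum_{z\ne0}W(z)^{1/2}\,\|\xi\|, \tag{7}$$

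which gives (ii).

For (iii) we use a counting argument in the manner of Vapnik and Chervonenkis (1971). Fix $\nu>0$, and let a prime denote projection onto $[-T,T]$. By uniform integrability, we can choose a constant $T$ such that $\mathrm{Var}(\xi_x')\ge\sigma^2-\nu$ for all $x$. Round $b_x'$ down to a point $\bar b_x$ of a fixed finite grid of $[-T,T]$ that contains $\pm T$ and has mesh at most $\nu/(4T)$. The projection is odd and 1-Lipschitz, so

$$(\xi_x+b_x)^2\ge(\xi_x'+b_x')^2\ge(\xi_x'+\bar b_x)^2-\nu .$$

Each $b_x$ is a ratio of two linear forms in the $p=(2R+1)^d$ numbers $W(z)$, with a positive denominator. The vector $(\bar b_x)_{x\in E_n}$ is therefore determined by the signs of $O(K_n)$ design-measurable linear forms on $\mathbb R^p$. An arrangement of $N$ hyperplanes in $\mathbb R^p$ has $O(N^p)$ faces. So this vector takes at most $CK_n^p$ values as $\mathbf H$ varies.

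For each such value, the variables $(\xi_x'+\bar b_x)^2$ are independent, lie in $[0,4T^2]$, and have means at least $\sigma^2-\nu$. By Hoeffding's inequality and a union bound, the infimum in (iii) is at least $\sigma^2\#E_n-3\nu K_n$, except with conditional probability at most $CK_n^p\exp\{-\nu^2K_n/(8T^4)\}$. This tends to zero, since $K_n\to\infty$. ■

**Lemma 2.** *Suppose that $\sqrt n\,\Delta\to\infty$, and let $\bar t_n$ satisfy $(\kappa_n/n)^{1/2}=o(\bar t_n\Delta)$. With probability tending to one, $\inf_{\mathbf H}\mathrm{ASE}(\mathbf H)$ equals the infimum over $t(\mathbf H)\le\bar t_n$.*

*Proof.* Put $z_x=\{\bar Y_x-r(x)\}/q(x)$. Fix $j$, and write $v=x^{(j)}$ and $v'=v+e_j$. With probability tending to one,

$$N_v,N_{v'}\ge cn,\qquad |z_v-z_{v'}|\ge\Delta/2 .$$

Let $F=\{x\in\mathbb T_n:z_x>(z_v+z_{v'})/2\}$. By the symmetry of $W$, pairs inside $F$ cancel, so

$$\sum_{x\in F}N_xD_x\{z_x-(Pz)_x\}=\sum_{x\in F}\ \sum_{y\in\mathbb T_n\setminus F}W(x-y)N_xN_y(z_x-z_y).$$

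Every term on the right is nonnegative, and one of them equals $t_jN_vN_{v'}|z_v-z_{v'}|$. On the left, $D_x\le n$ and $q(x)\{z_x-(Pz)_x\}=\bar Y_x-\widehat m_{\mathbf H}(x)$. The Cauchy–Schwarz inequality gives

$$c\,t_jn^2\Delta\le n\Big\{\sum_x\frac{N_x}{q(x)^2}\Big\}^{1/2}\Big[\sum_xN_x\{\bar Y_x-\widehat m_{\mathbf H}(x)\}^2\Big]^{1/2}.$$

The first sum is $O_p(n)$, by (S). If $\mathrm{ASE}(\mathbf H)\le\mathrm{ASE}_0$, the second is at most $4\|\xi\|^2=O_p(\kappa_n)$. Uniformly over such $\mathbf H$, we obtain $t(\mathbf H)=O_p\{\Delta^{-1}(\kappa_n/n)^{1/2}\}=o_p(\bar t_n)$. The infimum over $t(\mathbf H)\le\bar t_n$ is at most $\mathrm{ASE}_0$, so the lemma follows. ■

### Proof of Theorem 1

Choose $\bar t_n$ as in Lemma 2, with $\bar t_nn^\eta\to0$. For $t(\mathbf H)\le\bar t_n$,

$$0\le1-\alpha_x\le\beta_x:=\min\Big\{1,\ C\bar t_n\sum_{0<|y-x|\le R}N_y/N_x\Big\}.$$

Let $N'$ be binomial with parameters $n-1$ and $f(x)$. Using $1/N'\le2/(N'+1)$ on $\{N'\ge1\}$, we get $\mathbb E(1/N';N'\ge1)\le\min[nf(x),2/\{nf(x)\}]$. For $0<|y-x|\le R$, condition (3) then gives

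$$\mathbb E\Big(\frac{N_y}{N_x};N_x\ge1\Big)=nf(y)\,\mathbb E\Big(\frac1{N'};N'\ge1\Big)\le\frac{2f(y)}{f(x)}\min\{1,nf(x)\}^2\le Cn^\eta\min\{1,nf(x)\}.$$

Hence $\mathbb E\|\beta\xi\|^2\le C\bar t_nn^\eta\kappa_n=o(\kappa_n)$. Together with Lemma 1(ii), this shows that

$$\|\alpha\xi+b+\zeta\|\ge\|\xi+b\|-o_p(\kappa_n^{1/2}),$$

uniformly over $t(\mathbf H)\le\bar t_n$. Lemma 1(iii) and Lemma 2 give $n\inf_{\mathbf H}\mathrm{ASE}\ge\sigma^2\kappa_n\{1-o_p(1)\}$. Lemma 1(i) and $G_n\ge1$ finish the proof. ■

### Proof of Theorem 2

**Step 1: reduction to a count of cells.** Let $\mu_n$ be the probability of the complement of the $\lceil\kappa_n^{1/2}\rceil$ most probable cells, so that $\mu_n\to0$. Put

$$L_n=\min\{\mu_n^{-1/4},\ (n/\kappa_n)^{1/4},\ \log n\},\qquad\tau_n=L_n(\kappa_n/n)^{1/2}.$$

Then $L_n\to\infty$ and $\tau_n\to0$.

Call an occupied cell $x$ *free* if $\tau_nN_y\le N_x$ for all $y\sim x$. Call it *heavy* if $N_x>\tau_n^{-2}$. Let $S_n$ and $B_n$ be the numbers of free and of heavy cells. Markov's inequality, applied outside the most probable cells, gives

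$$\mathbb EB_n\le\lceil\kappa_n^{1/2}\rceil+n\tau_n^2\mu_n=o(\kappa_n).$$

Let $E_n$ be the set of free cells with no heavy cell within distance $R$. It is design-measurable, and $\#E_n=S_n-o_p(\kappa_n)$. Take $\bar t_n=\tau_nL_n^{-1/2}$ in Lemma 2. For $x\in E_n$ and $t(\mathbf H)\le\bar t_n$, we separate the neighbours of $x$ from the other cells of its window and obtain

$$D_x-N_x\le C\frac{\bar t_n}{\tau_n}N_x+C\frac{\bar t_n^2}{\tau_n^2}\le CL_n^{-1/2}N_x .$$

So $\alpha_x\to1$ uniformly on $E_n$. Restricting (6) to $E_n$ and applying Lemma 1, we get

$$n\inf_{\mathbf H}\mathrm{ASE}(\mathbf H)\ge\sigma^2S_n-o_p(\kappa_n). \tag{8}$$

**Step 2: proof of (i).** An occupied cell that is not free has a neighbour $y$ with $N_y>1/\tau_n$. Either $y$ is free, or $y$ has a heavy neighbour. Therefore

$$K_n\le VS_n+V^2B_n .$$

With (8) and Lemma 1(i), this proves (i).

For (ii), it now suffices to prove that

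$$\limsup_{n\to\infty}\Pr(K_n\le GS_n)=1\qquad\text{for every }G>\Gamma. \tag{9}$$

Indeed, we can then choose $n_k$ such that this probability, with $G=\Gamma+1/k$, exceeds $1-1/k$. The choice involves only $f$ and the neighbour relation.

**Step 3: reduction to light tails.** Put $U=-\log f$ on $\mathbb T$, define $U^*$ by (4), and let

$$M(s)=\#\{x:U(x)\le s\},\qquad M^*(s)=\#\{x:U^*(x)\le s\}.$$

We have $K_n-S_n\le V\,\#\{y:N_y>1/\tau_n\}$. By Markov's inequality, the mean of the right side is at most $V\Lambda(n\tau_n)$. Thus (9) holds if $\liminf\Lambda(n\tau_n)/\Lambda(n)=0$.

Otherwise, there is $C_1>1$ such that $\Lambda(n)\le C_1\Lambda(n\tau_n)$ for all large $n$. Since $\tau_n\to0$, for each integer $k\ge2$ we have $\Lambda(k^{i+1})\le C_1\Lambda(k^i)$ for large $i$. Hence $\Lambda(n)=O(n^{\log C_1/\log k})$ for every $k$, that is, $\Lambda(n)=n^{o(1)}$.

It follows that $\tau_n=n^{-1/2+o(1)}$, and so $\Lambda(v)\le C_1\Lambda(v^{2/3})$ for all large real $v$. Iterating gives $\Lambda(v)=O(\log^Cv)$. Since $M(s)\le\Lambda(e^s)$, we may assume from now on that

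$$M(s)=O(s^C)\quad\text{as }s\to\infty. \tag{10}$$

**Step 4: the counts under (10).** Fix $0<\nu<1$ and put $s_\pm=(1\pm\nu)\log n$. By (10),

$$\sum_{U(x)>s}f(x)\le\sum_{i\ge0}M(s+i+1)e^{-s-i}=O(s^Ce^{-s}).$$

With probability tending to one, no cell with $U>s_+$ is therefore occupied, and

$$|N_x-nf(x)|\le\tfrac12\max\{nf(x),n^\nu\}\qquad\text{for all }x. \tag{11}$$

For (11), note that each of the $M(s_+)$ cells with $U\le s_+$ violates it with probability at most $4n^{-\nu}$, by Chebyshev's inequality. In particular, $\kappa_n=n^{o(1)}$ and $\tau_n=n^{-1/2+o(1)}$.

Suppose that $U^*(x)\le s_-$. Then $nf(x)\ge n^\nu$, and $f(y)\le n^{(1-\nu)/2}f(x)$ for all $y\sim x$. By (11), $N_y\le3n^{(1-\nu)/2}N_x$, so $x$ is free for large $n$. Thus, with probability tending to one,

$$M(s_-)\le K_n\le M(s_+),\qquad S_n\ge M^*(s_-). \tag{12}$$

**Step 5: comparison of $M$ and $M^*$.** Fix $G>\Gamma$. We claim that, for some $\lambda>1$,

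$$M(\lambda s)\le G\,M^*(s)\quad\text{for arbitrarily large }s. \tag{13}$$

We use a weight that pushes the mass of a Dirichlet series to infinity, a device related to that of Patterson (1976).

By (10), $\gamma_0=\inf\{\gamma>0:\sum_{x\in\mathbb T}U(x)^{-\gamma}<\infty\}$ is finite. If $\gamma_0>0$, take $0<\gamma_1<\gamma_0<\gamma_2$. If $\gamma_0=0$, take $\gamma_1=0<\gamma_2$. Choose these numbers and $\lambda>1$ so that

$$\lambda^{\gamma_2}2^{\gamma_2-\gamma_1}\Gamma<G. \tag{14}$$

For $T>0$, let $\psi(s)=s^{-\gamma_1}\min\{1,(T/s)^{\gamma_2-\gamma_1}\}$. For $0<s\le s'$,

$$(s'/s)^{\gamma_1}\le\psi(s)/\psi(s')\le(s'/s)^{\gamma_2}. \tag{15}$$

Put $\Psi=\sum_x\psi\{U(x)\}$ and $\Psi^*=\sum_x\psi\{U^*(x)\}$. Both sums are finite, and $\Psi\to\infty$ as $T\to\infty$ by monotone convergence. We show that

$$\Psi\le2^{\gamma_2-\gamma_1}\Gamma\,\Psi^*. \tag{16}$$

If $\gamma_1=0$, this follows from (15) and $U^*\le2U$.

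If $\gamma_1>0$, let $v=\psi(U)^{-1/\gamma_1}$. By (15), $v(y)/v(x)\le U(y)/U(x)$ whenever $U(y)\le U(x)$. Hence $v^*/v\ge U^*/U$, and

$$(v^*)^{-\gamma_1}\le\psi(U)\,(U^*/U)^{-\gamma_1}\le2^{\gamma_2-\gamma_1}\psi(U^*).$$

Restricting $v$ to a finite sublevel set $\{U\le s\}$ does not change $v^*$ on that set. Apply (5) to this restriction with exponent $\gamma_1$, and let $s\to\infty$. This proves (16).

Suppose now that $M(\lambda s)>GM^*(s)$ for all $s\ge s_0$. Integrating against the measure $-d\psi(s)$ and using (15) and (16), we obtain

$$G(\Psi^*-C_2)\le\sum_x\psi\{U(x)/\lambda\}\le\lambda^{\gamma_2}\Psi\le\lambda^{\gamma_2}2^{\gamma_2-\gamma_1}\Gamma\,\Psi^*,$$

where $C_2=\sum_{U^*(x)\le s_0}U^*(x)^{-\gamma_1}$ does not depend on $T$. By (16), $\Psi^*\to\infty$ as $T\to\infty$. This contradicts (14) and proves (13).

**Step 6: conclusion.** Choose $\nu$ with $(1+\nu)/(1-\nu)<\lambda$. For large $s$ satisfying (13), put $n=\lceil e^{s/(1-\nu)}\rceil$. Then $s_-\ge s$ and $s_+\le\lambda s$. On the event (12),

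$$K_n\le M(\lambda s)\le GM^*(s)\le GS_n .$$

This proves (9). ■

### Proof of Theorem 3

Put $\rho=\theta/(1+\theta)$. The function $2v^\theta(1-v)$ is maximal on $(0,1]$ at $v=\rho$, where it equals $1$ by the definition of $\theta$. Therefore

$$\max\{1,2(1-v)\}\le v^{-\theta}\quad(0<v\le1),\qquad\text{with equality at }v=\rho. \tag{17}$$

Given $A$, $u$ and $\gamma$, let $\pi(x)$ minimize $u$ over $x$ and its neighbours in $A$. Write $\phi=u^{-\gamma}$ and $\phi^*=(u^*)^{-\gamma}$. Taking $v=u(\pi(x))/u(x)$ in (17) gives

$$\phi^*(x)\ge\phi(x)\,z_x^{-\theta},\qquad\text{where } z_x=\phi(\pi(x))/\phi(x)\ge1. \tag{18}$$

**Upper bound in (i).** By (18), $\phi(x)\le\phi^*(x)^{1/(1+\theta)}\phi(\pi(x))^{\theta/(1+\theta)}$. Each point has at most $V$ preimages under $\pi$. As in the classical proof of Hardy's inequality, Hölder's inequality gives

$$\sum\phi\le\Big(\sum\phi^*\Big)^{1/(1+\theta)}\Big(V\sum\phi\Big)^{\theta/(1+\theta)}.$$

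Hence $Q(u,\gamma)\le V^\theta$.

**Part (ii).** If $u^*(x)>u(x)$, then (18) and the definition of $p^*$ give

$$\phi(x)-\phi^*(x)\le\phi(x)(1-z_x^{-\theta})\le\frac{p^*}2\{\phi(x)+\phi(\pi(x))\}.$$

For such $x$ we have $u(\pi(x))<u(x)$, so the edges $\{x,\pi(x)\}$ are distinct. Each point lies on at most $V-1$ edges. Summing gives $1-1/Q\le(V-1)p^*/2$.

For $d=a_1=1$, let $z>1$ attain $p^*$, and choose $\gamma$ with $\rho^{-\gamma}=z$. Take $u(x)=\rho^{-|x|}$ on $\{-L,\dots,L\}$. Equality holds in (18), with $z_x=z$ for $x\ne0$ and $z_0=1$. As $L\to\infty$,

$$\sum\phi\to\frac{z+1}{z-1},\qquad\sum(\phi-\phi^*)\to\frac{2(1-z^{-\theta})}{z-1}.$$

Hence $1-1/Q\to p^*$.

**Lower bound in (i).** Since $\Gamma\ge1$, we may assume that $d$ is large. Define $\gamma$ by $\rho^{-\gamma}=d$, and let $L=\lfloor\sqrt\gamma\rfloor$, so that $2^L\le d$. Choose disjoint sets $J_1,\dots,J_L\subset\{1,\dots,d\}$ of sizes $d_i=\lfloor d2^{-i}\rfloor\ge d2^{-i-1}$. For $0\le i\le L$, put

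$$F_i=\{e_{j_{i+1}}+\dots+e_{j_L}:\ j_l\in J_l\},\qquad v_i=\Big(\frac{2^i}{d_1\cdots d_i}\Big)^{1/\gamma},$$

with $F_L=\{0\}$ and $v_0=1$. On $A=\bigcup_iF_i$, define

$$u=v_L+\tfrac12(v_i+\dots+v_{L-1})\quad\text{on }F_i .$$

For $i<L$, each point of $F_i$ has a neighbour in $F_{i+1}$. Hence $u^*\ge v_i$ on $F_i$, and this also holds for $i=L$. Since $\#F_i=\#F_0/(d_1\cdots d_i)$,

$$\sum_A(u^*)^{-\gamma}\le\#F_0\sum_{i=0}^L2^{-i}\le2\,\#F_0 .$$

Since $i^2\le\gamma$, we also have $v_i\le\rho^i2^{3i^2/\gamma}\le\rho^i(1+7i^2/\gamma)$. On $F_0$, it follows that

$$u\le8\rho^L+\frac1{2(1-\rho)}+\frac C\gamma\le\rho^\theta\Big(1+\frac{C'}\gamma\Big),$$

with absolute constants $C$ and $C'$. Thus $u^{-\gamma}\ge e^{-C'}d^\theta$ on $F_0$, and $Q(u,\gamma)\ge e^{-C'}d^\theta/2$. ■

### Proof of Theorem 4

We keep the notation $U$, $M$, $M^*$ and $s_\pm$ from the proof of Theorem 2. All limits are taken along the stated sample sizes. On $A_i$, $i\ge1$, we have $U=\ell_iu+c_0$ and $\ell_iu^*\le U^*\le\ell_iu^*+c_0$. Both designs satisfy (10), so Step 4 applies.

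**Counting the cells.** In case (i), for $|\lambda-1|<1/10$ and large $k$,

$$M(\lambda\log n_k)=Vk!+d+1,\qquad M^*(\lambda\log n_k)=k!+(V-1)(k-1)!+d+1 .$$

In case (ii), $M(s)\sim s^\gamma\sum_Au^{-\gamma}$ and $M^*(s)\sim s^\gamma\sum_A(u^*)^{-\gamma}$.

Let $G=V$ in case (i) and $G=Q(u,\gamma)$ in case (ii), and put $J_n=M^*(\log n)$. For small $\nu$, in both cases,

$$M(s_\pm)=J_n\{G+O(\nu)+o(1)\},\qquad M^*(s_\pm)=J_n\{1+O(\nu)+o(1)\}. \tag{19}$$

Letting $\nu\to0$ in (12) gives $\kappa_n\sim GJ_n$. By (8), it also gives $n\inf_{\mathbf H}\mathrm{ASE}\ge\sigma^2J_n\{1-o_p(1)\}$.

**The favoured estimator.** Here $g=\chi$. Take $t_j=n^{-1/2}$ for all $j$. Then $b_x=0$ outside $A_0$, and $b_x=O_p(1)$ on $A_0$. By Lemma 1(ii), $\|\zeta\|^2=o_p(\kappa_n)$.

Suppose that $U(x)\le s_-$ and $U^*(x)>s_+$. Some neighbour $y$ then has $f(y)>n^{(1+\nu)/2}f(x)$. By (11) and (K2),

$$\alpha_x\le\frac{N_x}{c\,n^{-1/2}N_y}\le Cn^{-\nu/2}.$$

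With probability tending to one, the number of other occupied cells is at most $M^*(s_+)+M(s_+)-M(s_-)$. On those cells we use $\alpha_x\le1$. Lemma 1(i) and (19) give

$$n\,\mathrm{ASE}\le\sigma^2J_n\{1+O(\nu)+o_p(1)\}.$$

Since $\nu$ is arbitrary, this matches the lower bound. The gain therefore tends to $G$, and this bandwidth reaches it.

**The other two estimators.** On the sets $A_i$, $i\ge1$, their correction $g$ is one of $1/u$, $u+1$, $u$ and $2u$. Each is a strictly monotone function of $u$, which takes finitely many values. By Lemma 2, we may restrict to $t(\mathbf H)\le n^{-1/3}$.

Let $E_n=\{x\in\mathbb T_n\setminus A_0:U(x)\le s_-\}$, and work on the event (11). Take $x\in E_n$, and consider the other cells $y$ of the same translate.

- If $u(y)\ge u(x)$, then $N_y\le3N_x$, so $P_{xy}\le Cn^{-1/3}$.
- If $u(y)<u(x)$, then $|g(y)-g(x)|\ge c$, and all these differences have the same sign.

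Since $q$ is bounded away from zero, it follows that

$$1-\alpha_x\le C|b_x|/\sqrt{N_x}+Cn^{-1/3}.$$

Moreover, $\max_{E_n}|\xi_x|/\sqrt{N_x}\le2n^{-\nu/2}\|\xi\|=o_p(1)$. Uniformly in $x\in E_n$ and in $\mathbf H$, we therefore have

$$(1-\alpha_x)|\xi_x|\le o_p(1)\,(|b_x|+|\xi_x|)\le o_p(1)\,(|\xi_x+b_x|+|\xi_x|).$$

Hence $|\alpha_x\xi_x+b_x|\ge\{1-o_p(1)\}|\xi_x+b_x|-o_p(1)|\xi_x|$. Lemma 1 gives $n\inf_{\mathbf H}\mathrm{ASE}\ge\sigma^2\#E_n-o_p(\kappa_n)$. By (11) and (19), $\#E_n=\kappa_n\{1+O(\nu)+o_p(1)\}$. Letting $\nu\to0$ shows that the gain tends to one. ■

### Proof of Proposition 1

By Theorem 2(i) and Lemma 1(i), $n\inf_{\mathbf H}\mathrm{ASE}$ has exact order $\kappa_n$ in probability. It suffices to show that the vector (6) changes by $o_p(\kappa_n^{1/2})$ in norm, uniformly over the relevant bandwidths.

(i) The matrix with entries $(N_x/N_y)^{1/2}P_{xy}$ has entries in $[0,1]$, which vanish for $|x-y|>R$. Its operator norm is thus bounded uniformly in $\mathbf H$. The additive estimator changes by $(I-P)(\widehat r-r)$, so the claim follows in that case.

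For the multiplicative estimator, put $\delta_x=\widehat r(x)/r(x)-1$. The change at $x$ is

$$\sum_yP_{xy}\,\frac{r(x)}{r(y)}\,\frac{\delta_x-\delta_y}{1+\delta_y}\,\bar Y_y .$$

By (S) and the boundedness of $m/r$, with probability tending to one its modulus is at most

$$C\sum_yP_{xy}\Big\{|\widehat r-r|(x)+|\widehat r-r|(y)+\max_{\mathbb T_n}|\delta|\ \frac{|\xi_y|}{\sqrt{N_y}}\Big\}.$$

The same operator bound applies.

(ii) The proof of Lemma 2 does not use truncation. For both kernels, we may therefore restrict to $t(\mathbf H)\le\bar t_n=(\kappa_n/n)^{2/5}$. Inequality (7) holds for both, so both vectors $\zeta$ are $o_p(\kappa_n^{1/2})$.

The part of $D_x$ removed by truncation is at most

$$Z_x=\sum_{|z|>2}\bar t_n^{\,|z_1|+\dots+|z_d|}N_{x+z},\qquad\text{and}\qquad\sum_xZ_x\le Cn\bar t_n^{\,3}=o(\kappa_n).$$

The two versions of the row $(P_{xy})_y$ differ in $\ell^1$ norm by at most $2\min(1,Z_x/N_x)$. Since $g$ and $q$ are bounded, the squared changes in $\alpha_x$ and in $b_x$ are at most $CZ_x$. The squared norm of the change in $\alpha\xi+b$ is thus at most $C\sum_xZ_x(\xi_x^2+1)$. This is $o_p(\kappa_n)$, because the $Z_x$ are design-measurable. ■
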